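# Global Convergence of Two Modified BFGS Methods without Uniform Convexity, and the Smoothness It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiao and Ye proved that their modified BFGS method (MBFGS) with weak Wolfe-Powell steps satisfies $\liminf\|g_k\|=0$ on uniformly convex functions. We remove uniform convexity without changing the algorithm. On a convex function with a bounded level set, MBFGS satisfies $\|g_k\|\to0$ if the Hessian is Lipschitz continuous, and the related method of Wei, Li and Qi does so if the Hessian is continuous. Both conditions are sharp on the Hölder scale. For suitable initial data, MBFGS fails on a strictly convex function of two variables whose Hessian is Hölder continuous with every exponent below one, and the second method fails on a convex function of three variables with Lipschitz gradient. Global rates depending on the smoothness are also given.

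**Key words** unconstrained optimization, modified BFGS method, convex function, global convergence, counterexample

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in R^n\}\tag{1.1}$$
for a convex function $f$ with gradient $g$ and, when it exists, Hessian $G$. For iterates $x_k$ write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For a positive definite matrix $B_k$ put
$$\hat B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{1.2}$$
This matrix is positive semidefinite, and its kernel is spanned by $s_k$. The BFGS update is $B_{k+1}=\hat B_k+y_ky_k^T/s_k^Ty_k$.

To make use of function values, Wei, Li and Qi [1] introduced
$$y_k^*=y_k+A_ks_k,\qquad A_k=\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2},\tag{1.3}$$
and the update
$$B_{k+1}=\hat B_k+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}.\tag{1.4}$$
Xiao and Ye [2] kept the BFGS denominator and reported slightly better numerical results with
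$$B_{k+1}=\hat B_k+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k}.\tag{1.5}$$
Both updates are combined with the weak Wolfe-Powell (WWP) rule
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\tag{1.6}$$
$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.7}$$
where $0<\delta<1/2$ and $\delta<\sigma<1$.

**Algorithm MBFGS** [2]

**Step 0** Take $x_0\in R^n$ and a symmetric positive definite $B_0$. Put $k=0$.

**Step 1** Terminate if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2** Take $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.6) and (1.7).

**Step 3** Compute $B_{k+1}$ from (1.5), increase $k$ by one and return to Step 1.

With (1.4) in Step 3, the method is called Algorithm WLQBFGS.

Powell [3] showed that BFGS converges on every convex $C^2$ function with a bounded level set. Ding, Jin, Yang and Zhou [4] recently treated convex functions that are bounded below and have a Lipschitz gradient. They proved $\min_{i<k}\|g_i\|=O(k^{-1/2})$ for BFGS, and an $O(1/k)$ function gap when the level set is bounded.

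For the modified updates, Theorem 2.1 of Reference [2] gives $\liminf\|g_k\|=0$ only for uniformly convex $f$. The superlinear convergence analysis of (1.4) in Reference [5] also assumes uniform convexity. The results for general convex functions that we know of rely on safeguards. For example, Yuan and Wei [6] replace $A_k$ by $\max\{A_k,0\}$, and References [7,8] safeguard the modified curvature in related updates. Such devices keep the ratio $s_k^Ty_k^*/s_k^Ty_k$ away from zero, so that Powell's argument applies. Without them the ratio can tend to zero.

We determine when the unsafeguarded methods converge. Table 1 records whether $f_k\to\min f$ is guaranteed for all dimensions, initial data and WWP steps.

**Table 1** Global convergence on convex functions with a bounded level set

| Smoothness of $f$ | BFGS [3,4] | WLQBFGS | MBFGS |
|---|---|---|---|
| Lipschitz gradient | yes | no (Theorem 3.2) | no |
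| continuous Hessian | yes | yes (Theorem 2.2) | no |
| Hölder Hessian, exponent below 1 | yes | yes | no (Theorem 3.1) |
| Lipschitz Hessian | yes | yes | yes (Theorem 2.1) |

The convergence proofs start from the trace and determinant technique of References [3,9]. We add lower bounds on the ratio above in terms of the smoothness of $f$. We also use the fact that a small ratio slows the growth of the trace in (1.5), which decides the borderline case of a Lipschitz Hessian. Section 2 contains the convergence theorems and rates, and Section 3 the counterexamples.

## 2 Global convergence analysis

The first two assumptions below are in force throughout this section. The third is used only where it is named.

**Assumption 2.1** The level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.2** The function $f$ is convex and twice continuously differentiable on $R^n$.

**Assumption 2.3** There are constants $\Lambda\ge1$ and $M\ge0$ such that
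$$G(x)\preceq\Lambda G(z)+M\|x-z\|I\qquad\text{for all }x,z\in\Omega.$$

If $G$ is Lipschitz on $\Omega$, Assumption 2.3 holds with $\Lambda=1$, however singular $G$ may be. If $\lambda_1I\preceq G\preceq\lambda_2I$ with $\lambda_1>0$, as in Reference [2], it holds with $\Lambda=\lambda_2/\lambda_1$ and $M=0$.

We write $f\in C^{m,\nu}$, for an integer $m\ge2$ and $0<\nu\le1$, if the derivatives of order $m$ are Hölder continuous with exponent $\nu$ on bounded sets. A run that terminates has found a minimizer, so we consider infinite runs. The letters $c,C$ denote positive constants independent of $k$. Let $R$ be the diameter of $\Omega$, and put
$$\Delta_k=f_k-\min f,\qquad a_k=-g_k^Ts_k,\qquad b_k=s_k^Ty_k,\qquad\rho_k=\frac{s_k^Ty_k^*}{b_k}.$$
Let $D(x,z)=f(x)-f(z)-g(z)^T(x-z)$. By (1.3), $y_k^*$ is the unique vector such that
$$y_k^*-y_k\ \text{ is a multiple of } s_k,\qquad s_k^Ty_k^*=2D(x_k,x_{k+1}).\tag{2.1}$$

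Choose $L\ge2\max_\Omega\|g\|$ so that $\|G\|\le L$ within distance one of $\Omega$. For $x,z\in\Omega$, the point $u=x-(g(x)-g(z))/L$ lies within distance one of $x$. Taylor's formula gives the standard inequality
$$0\le D(u,z)\le D(x,z)-\frac{\|g(x)-g(z)\|^2}{2L}.\tag{2.2}$$
Taking $z$ to be a minimizer, and using convexity for the upper bound, we get
$$\frac{\|g_k\|^2}{2L}\le\Delta_k\le R\|g_k\|.\tag{2.3}$$

**Lemma 2.1** Both algorithms are well defined, every $B_k$ is positive definite, and
$$b_k\ge(1-\sigma)a_k>0,\qquad\delta a_k\le\Delta_k-\Delta_{k+1},\qquad\sum_k a_k\le\Delta_0/\delta,\tag{2.4}$$
$$0<\rho_k\le2,\qquad\|y_k^*\|^2\le4L\rho_kb_k.\tag{2.5}$$

**Proof** Suppose that $x_k\in\Omega$ and $B_k$ is positive definite. Then $d_k$ is a descent direction, and a WWP step exists because $f$ is bounded below. Conditions (1.6) and (1.7) give $x_{k+1}\in\Omega$ and the first two relations in (2.4). In particular $y_k\ne0$.

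By (2.1) and (2.2), $\rho_kb_k\ge\|y_k\|^2/L>0$. Since $D(x_k,x_{k+1})+D(x_{k+1},x_k)=b_k$, we have $\rho_k\le2$. Hence
$$\|y_k^*\|\le\|y_k\|+|\rho_k-1|\,b_k/\|s_k\|\le2\|y_k\|,$$
and (2.5) follows. The term added to $\hat B_k$ in (1.4) or (1.5) is positive semidefinite and is positive on $s_k$. Thus $B_{k+1}$ is positive definite. Induction and summation finish the proof. □

The next lemma bounds $\rho_k$ from below. A small $\rho_k$ means that the curvature is concentrated at the beginning of the step, and smoothness limits this concentration.

**Lemma 2.2** The following statements hold for both algorithms.

(i) $a_k/\rho_k\to0$.

(ii) Under Assumption 2.3, $a_k\le C\rho_k^2$.

(iii) If $f\in C^{m,\nu}$ and $\mu=m+\nu-1$, then $a_k\le C\rho_k^\mu$.

(iv) If $f$ is a polynomial, then $\rho_k\ge c$.

**Proof** Drop the index $k$ and put $\psi(t)=s^TG(x+ts)s\ge0$. Then
$$b=\int_0^1\psi(t)\,dt\le LR^2,\qquad\rho b=2\int_0^1t\psi(t)\,dt.\tag{2.6}$$
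Suppose that $\theta\ge1$ and $\theta\rho\le1$. From (2.6) we get $\int_\rho^1\psi\le b/2$, so $\int_0^\rho\psi\ge b/2$. We also get $\theta^2\rho^2\min_{[0,\theta\rho]}\psi\le\rho b$. Hence there are $t',t''\in[0,\theta\rho]$ with
$$\psi(t')\ge\frac b{2\rho},\qquad\psi(t'')\le\frac b{\theta^2\rho}.\tag{2.7}$$

(i) Let $\omega$ be the modulus of continuity of $G$ on $\Omega$, and fix $\eta\in(0,1/2]$. If $\rho\le\eta$, then (2.7) with $\theta=2$ gives
$$\frac b{4\rho}\le\psi(t')-\psi(t'')\le R^2\omega(2R\eta).$$
If $\rho>\eta$, then $a/\rho\le a/\eta$. Since $a_k\to0$, it follows that
$$\limsup_{k\to\infty}\frac{a_k}{\rho_k}\le\frac{4R^2\omega(2R\eta)}{1-\sigma}.$$
Now let $\eta\to0$.

(ii) Take $\theta=2\sqrt\Lambda$. If $\theta\rho\le1$, then
$$\frac b{4\rho}\le\psi(t')-\Lambda\psi(t'')\le MR^3\theta\rho.$$
Otherwise $b\le LR^2\theta^2\rho^2$. In both cases the claim follows from $a\le b/(1-\sigma)$.

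(iii) Let $P$ be the Taylor polynomial of $\psi$ at $0$ of degree $m-2$. Then $|\psi(t)-P(t)|\le Ct^{\mu-1}$ on $[0,1]$. Equivalence of norms on the polynomials of degree at most $m-2$, followed by scaling, gives a constant $\kappa=\kappa(m)\ge1$ such that
$$\int_0^w|P(t)|\,dt\le\frac\kappa w\int_0^wt|P(t)|\,dt\qquad(0<w\le1).\tag{2.8}$$
Replace $P$ by $\psi$ at a cost of $Cw^\mu$, and add the inequality $\int_w^1\psi\le w^{-1}\int_w^1t\psi$. This yields
$$b\le\frac{\kappa\rho b}{2w}+Cw^\mu.$$
If $\kappa\rho\le1$, the choice $w=\kappa\rho$ gives $b\le C\rho^\mu$. Otherwise $b\le LR^2(\kappa\rho)^\mu$.

(iv) Take $m=\max\{2,\deg f\}$, so that $P=\psi$. Then (2.8) with $w=1$ gives $\rho\ge2/\kappa$. □

From now on, $p=1$ for WLQBFGS and $p=2$ for MBFGS.

**Lemma 2.3** For all $k\ge1$,
$$\Big(\prod_{i<k}\frac{\rho_i^p\|g_i\|^2}{a_i}\Big)^{1/k}\le\frac Ck\Big(1+\sum_{i<k}\rho_i^{p-1}\Big).\tag{2.9}$$
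In particular, the left side is bounded.

**Proof** Both updates have the form $B_{i+1}=\hat B_i+y_i^*(y_i^*)^T/(\rho_i^{2-p}b_i)$. Put $q_i=\|B_is_i\|^2/s_i^TB_is_i$. Taking traces and using (2.5), we obtain
$$\mathrm{Tr}(B_k)+\sum_{i<k}q_i\le T_k:=\mathrm{Tr}(B_0)+4L\sum_{i<k}\rho_i^{p-1}\le Ck.$$
Since $B_is_i=-\alpha_ig_i$, we have $s_i^TB_is_i=q_ia_i^2/\|g_i\|^2$. For every vector $v$,
$$\mathrm{Det}(\hat B_i+vv^T)=\mathrm{Det}(B_i)\frac{(v^Ts_i)^2}{s_i^TB_is_i},$$
as one sees in coordinates where $B_i=I$ and $s_i$ lies on the first axis. Therefore
$$\frac{\mathrm{Det}(B_{i+1})}{\mathrm{Det}(B_i)}=\frac{\rho_i^pb_i}{s_i^TB_is_i}\ge(1-\sigma)\frac{\rho_i^p\|g_i\|^2}{q_ia_i}.$$
Multiply these inequalities. By the arithmetic-geometric mean inequality, applied to the $q_i$ and to the eigenvalues of $B_k$, the left side of (2.9) is at most
$$\frac1{1-\sigma}\Big(\frac{(T_k/n)^n}{\mathrm{Det}(B_0)}\Big)^{1/k}\frac{T_k}k.$$
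The middle factor is bounded because $T_k\le Ck$. □

We can now prove the main theorem.

**Theorem 2.1** Let Assumptions 2.1–2.3 hold, and let $\{x_k\}$ be generated by Algorithm MBFGS. Then
$$\lim_{k\to\infty}\|g_k\|=0,\qquad f_k-\min f=O\big((\ln k)^{-1/2}\big).$$
In particular, this holds for every convex $f$ with a bounded level set and a locally Lipschitz Hessian.

**Proof** By Lemma 2.2(ii), there is $K>0$ such that $X_i=\ln(K\rho_i^2/a_i)\ge0$ for all $i$. Fix $k\ge2$, and let $\bar X$ be the mean of $X_0,\dots,X_{k-1}$. By (2.3), $\|g_i\|\ge\Delta_k/R$ for $i<k$. So (2.9) gives
$$\Delta_k^2e^{\bar X}\le\frac Ck\Big(1+\sum_{i<k}\rho_i\Big).\tag{2.10}$$
At most $2k\bar X/\ln k$ indices $i<k$ have $X_i>\frac12\ln k$, and for these we use $\rho_i\le2$. The other indices satisfy $\rho_i\le k^{1/4}(a_i/K)^{1/2}$. By (2.4) and the Cauchy-Schwarz inequality, $\sum_{i<k}a_i^{1/2}\le(k\Delta_0/\delta)^{1/2}$. Hence
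$$\frac1k\sum_{i<k}\rho_i\le\frac{4\bar X}{\ln k}+Ck^{-1/4}.$$
Since $\bar X\ge0$, both $e^{-\bar X}$ and $\bar Xe^{-\bar X}$ are at most one. Thus (2.10) yields
$$\Delta_k^2\le C\Big(\frac1{\ln k}+k^{-1/4}\Big).$$
This proves the rate, and (2.3) gives $\|g_k\|\to0$. □

For WLQBFGS, the hypotheses of Powell's theorem are enough.

**Theorem 2.2** Let Assumptions 2.1 and 2.2 hold, and let $\{x_k\}$ be generated by Algorithm WLQBFGS. Then $f_k\to\min f$ and $\|g_k\|\to0$.

**Proof** By (2.3) and (2.9) with $p=1$,
$$\Delta_k^2\le C\Big(\prod_{i<k}\frac{a_i}{\rho_i}\Big)^{1/k}\le\frac Ck\sum_{i<k}\frac{a_i}{\rho_i}.$$
The right side tends to zero by Lemma 2.2(i). The gradients then tend to zero by (2.3). □

More smoothness gives algebraic rates. Their exponents approach that of the BFGS bound in Reference [4], and the final telescoping step follows the one used there.

**Theorem 2.3** Let Assumptions 2.1 and 2.2 hold, and let $p=1$ for WLQBFGS and $p=2$ for MBFGS. If $f\in C^{m,\nu}$ and $\mu=m+\nu-1>p$, then
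$$f_k-\min f=O\big(k^{-(\mu-p)/(\mu+p)}\big).$$
If $f$ is a polynomial, then $f_k-\min f=O(1/k)$ for both algorithms.

**Proof** Put $\beta=1-p/\mu$ in the first case and $\beta=1$ in the second. Lemma 2.2, (2.3) and (2.4) give
$$\frac{\rho_i^p\|g_i\|^2}{a_i}\ge c\,\Delta_i^2(\Delta_i-\Delta_{i+1})^{-\beta}.$$
By Lemma 2.3, the geometric mean of the numbers $(\Delta_i-\Delta_{i+1})\Delta_i^{-2/\beta}$, $i<k$, is bounded away from zero. So is their arithmetic mean. Therefore
$$ck\le\sum_{i<k}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^{2/\beta}}\le\int_{\Delta_k}^\infty t^{-2/\beta}dt=\frac{\Delta_k^{1-2/\beta}}{2/\beta-1}.$$
Thus $\Delta_k=O(k^{-\beta/(2-\beta)})$, as claimed. □

We do not claim that these rates are optimal.

## 3 Counterexamples

In this section $\delta\in(0,1/2)$ and $\sigma\in(\delta,1)$ are arbitrary. In each example the steps satisfy (1.6) and the strong Wolfe condition
$$|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|,\tag{3.1}$$
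which implies (1.7). The initial matrix is part of the construction.

The iterations are numbered from a large integer $N$ instead of $0$. Constants in $O(\cdot)$ do not depend on $N$ or $k$, and $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $k\ge N$.

The first theorem shows that in Theorem 2.1 a Lipschitz Hessian cannot be replaced by a Hölder one. It also shows that a bounded level set cannot be replaced by a lower bound on $f$.

**Theorem 3.1** Let $\gamma>1$. In each of the two cases below there are a strictly convex $f\in C^2(R^2)$ with bounded Hessian and a run of Algorithm MBFGS with $\|g_k\|\ge1$ for all $k$.

(a) All level sets of $f$ are bounded, the iterates converge, and
$$\|G(x)-G(z)\|\le Cd\,(1+|\ln d|)^{4\gamma},\qquad d=\|x-z\|>0.\tag{3.2}$$
In particular, $f\in C^{2,\nu}$ for every $\nu<1$.

(b) The function $f$ is bounded below and $G$ is Lipschitz on $R^2$.

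In both cases $\alpha_k$ is the first of the numbers $1,\frac12,\frac14,\dots$ that satisfies (1.6), and it also satisfies (3.1).

**Proof** Choose $r\in(\delta,\sigma)$ so close to $\delta$ that $r+r^2<2\delta$. Let $l_k=k^{-\gamma}$ in case (a) and $l_k=k^\gamma$ in case (b). Put
$$\epsilon_k=k^{-\gamma},\quad\tau_k=\epsilon_kr^k,\quad\eta_k=(1-r)r^k,\quad\bar\rho_k=(\epsilon_kl_kr^k)^{1/2},$$
$$e_k=(1,\tau_k)^T,\qquad n_k=(-\tau_k,1)^T.$$
We first construct points $x_k=(u_k,t_k)^T$, vectors $g_k=(-r^k,t_k)^T$, numbers $\rho_k$ and matrices $B_k$. We then find a function that produces them.

*The iterates.* We maintain the following properties:

- $B_k$ is positive definite and $d_k=-B_k^{-1}g_k$ is a positive multiple of $e_k$;
- $t_k\in[1,2]$;
- $\hat B_k=m_kn_kn_k^T$ with $m_k\in[1/2,2]$.

Start with $x_N=(0,1)^T$ and $B_N=n_Nn_N^T+g_Ng_N^T$. Then $B_Ne_N=(g_N^Te_N)g_N$ with $g_N^Te_N<0$, and $m_N=1$.

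At step $k$, let $\alpha_k$ be the integer power of two for which
$$s_k=\alpha_kd_k=\ell_ke_k,\qquad l_k\le\ell_k<2l_k.$$
Then $t_{k+1}=1+\sum_{j=N}^k\ell_j\tau_j\in[1,2]$ for large $N$. Also $y_k=(\eta_k,\ell_k\tau_k)^T$, so
$$e_k^Ty_k=\eta_k(1+o(1)),\qquad b_k=\ell_k\eta_k(1+o(1)),\qquad n_k^Ty_k=O(\bar\rho_k^2).$$
For a trial value $\rho=\xi\bar\rho_k$ of $\rho_k$, with $\xi\in[r/4,3]$, the vector $y_k^*$ and the update (1.5) would be
$$v=\frac{\rho(e_k^Ty_k)e_k+(n_k^Ty_k)n_k}{1+\tau_k^2},\qquad B(\rho)=m_kn_kn_k^T+\frac{vv^T}{b_k}\succ0.$$
The vector $z=(1,r^{k+1}/t_{k+1})^T$ is orthogonal to $g_{k+1}$. We have
$$n_k^Te_{k+1}=-(1-r)\epsilon_kr^k(1+o(1)),\qquad n_j^Tz=\frac{r^{k+1}}{t_{k+1}}(1+O(\epsilon_k))\quad(j=k,k+1).\tag{3.3}$$
It follows that $v^Te_{k+1}$ and $v^Tz$ both equal $\rho\eta_k(1+o(1))$, uniformly in $\xi$. Hence
$$z^TB(\rho)e_{k+1}=(1-r)\epsilon_kr^{2k}\Big(\xi^2\frac{l_k}{\ell_k}-\frac{rm_k}{t_{k+1}}+o(1)\Big).$$
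For large $N$ this is negative at $\xi=r/4$ and positive at $\xi=3$. Let $\rho_k$ be a value of $\rho$ at which it vanishes, and set $B_{k+1}=B(\rho_k)$.

Now $B_{k+1}e_{k+1}$ is a multiple of $g_{k+1}$. The multiple is negative because $g_{k+1}^Te_{k+1}<0$. So $d_{k+1}$ has the required direction. Since $z^TB_{k+1}e_{k+1}=0$,
$$m_{k+1}(n_{k+1}^Tz)^2=z^TB_{k+1}z=m_k(n_k^Tz)^2+O(\epsilon_kr^{2k}).$$
By (3.3), $m_{k+1}=m_k+O(\epsilon_k)$. Thus $|m_{k+1}-1|\le C\sum_{j\ge N}\epsilon_j\le1/2$ for large $N$, which closes the induction.

The same estimates give $e_k^TB_ke_k=O(r^{2k})$ for all $k\ge N$. Consequently
$$\alpha_k=\frac{\ell_ke_k^TB_ke_k}{-g_k^Te_k}=O(l_kr^k)<1.$$

*The function.* Define $\theta_k$ by
$$\theta_k\ell_k\eta_k+\ell_k^2\tau_k^2=\rho_kb_k.$$
Then $\theta_k=\rho_k(1+o(1))\in(0,1)$. Put $w_k=\theta_k\ell_k/(2-\theta_k)<\ell_k$. Let $\chi(u)=6u(1-u)$ on $[0,1]$ and $\chi=0$ elsewhere, and set
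$$\varphi_k(u)=\eta_k\Big[\frac{1-\theta_k/2}{w_k}\chi\Big(\frac u{w_k}\Big)+\frac{\theta_k}{2\ell_k}\chi\Big(\frac u{\ell_k}\Big)\Big].$$
This function is positive on $(0,\ell_k)$ and zero elsewhere. It satisfies
$$\int\varphi_k(u)\,du=\eta_k,\qquad2\int u\varphi_k(u)\,du=\theta_k\ell_k\eta_k.\tag{3.4}$$
With $U=\bigcup_k[u_k,u_{k+1}]$, define
$$f(u,t)=h(u)+\tfrac12t^2,\qquad h''(u)=\sum_{k\ge N}\varphi_k(u-u_k)+\min\{1,\mathrm{dist}(u,U)\},$$
where $h(0)=0$ and $h'(0)=-r^N$. By (3.4), $h'(u_k)=-r^k$ and $2D(x_k,x_{k+1})=\rho_kb_k$. So $f$ has the prescribed gradients, and by (2.1) the matrices $B_k$ obey (1.5) for this $f$.

Put $\Gamma_k=(\epsilon_kl_k^3)^{-1}$. The Lipschitz constant of $\varphi_k$ is $O(\eta_k/w_k^2)=O(\Gamma_k)$, and its maximum is $O(\eta_k/w_k)=O(\Gamma_k^{1/2}r^{k/2})$. Thus $h''$ is bounded. At most two of the $\varphi_k$ contribute to any difference $h''(u)-h''(u')$.

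In case (a), $\Gamma_k=k^{4\gamma}$. For $|u-u'|=d$,
$$|\varphi_k(u)-\varphi_k(u')|\le Ck^{4\gamma}\min\{d,r^{k/2}\}\le Cd\,(1+|\ln d|)^{4\gamma},$$
which gives (3.2). Since $\sum\ell_k<\infty$, the iterates converge and $U$ is bounded. Hence $h''=1$ outside a bounded interval, and the level sets are bounded.

In case (b), $\Gamma_k\le1$, so $h''$ is Lipschitz. Here $u_k\to\infty$ and $h$ is decreasing. It is bounded below because $\sum\ell_kr^k<\infty$.

In both cases $h''>0$ outside a countable set, so $f$ is strictly convex. Also $\|g_k\|\ge t_k\ge1$.

*The line search.* We have $a_k=\ell_kr^k(1+o(1))$ and
$$-g_{k+j}^Ts_k=(r^j+o(1))a_k\qquad(j=1,2).$$
Both $D(x_k,x_{k+1})$ and $D(x_{k+1},x_{k+2})$ are $o(1)a_k$. Therefore $f_k-f_{k+1}=(r+o(1))a_k$. Since $\delta<r<\sigma$, conditions (1.6) and (3.1) hold for large $N$. The tangent plane at $x_{k+2}$ gives
$$f(x_k+2s_k)\ge f_{k+1}-D(x_{k+1},x_{k+2})+g_{k+2}^Ts_k=f_k-(r+r^2+o(1))a_k>f_k-2\delta a_k.$$
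So $2\alpha_k$ violates (1.6), and by convexity so does every larger step size. □

The second theorem shows that in Theorem 2.2 a continuous Hessian cannot be replaced by a Lipschitz gradient. Its iterates cycle around a polygon, an idea used in the nonconvex counterexamples of Dai [10] and Mascarenhas [11]. To obtain a convex function we use the following published result.

**Lemma 3.1** (Reference [12], Theorem 2.4) Let $x_i$ be distinct points of $R^n$, indexed by any set. Let $f_i\in R$ and $g_i\in R^n$ satisfy, for some $L>0$,
$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2L}\qquad\text{for all }i,j.$$
Then there is a convex function $f$ on $R^n$ with $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

**Theorem 3.2** There are a convex function on $R^3$, with Lipschitz gradient and bounded level sets, and a run of Algorithm WLQBFGS satisfying (1.6) and (3.1), such that $\|g_k\|\to1$.

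**Proof** *The iterates.* Fix $r\in(\delta,\sigma)$. Choose an integer $J\ge5$ such that $\lambda=\cos(2\pi/J)$ satisfies $\lambda^2>r$. Put
$$\beta=\sin(2\pi/J),\qquad\tau=\frac{r\beta}{1-r},\qquad\kappa=\beta+\tau,\qquad\varepsilon=\lambda^N.$$
Note that $\tau/\kappa=r$. Let $V_k$ run periodically through the vertices of a regular $J$-gon with unit sides. Let $e_k=V_{k+1}-V_k$, and let $n_k$ be the outer unit normal of this side. Then
$$e_{k+1}=\lambda e_k-\beta n_k,\qquad n_{k+1}=\beta e_k+\lambda n_k,\qquad n_{k-1}=\lambda n_k-\beta e_k.$$
Put $t_k=\tau\lambda^k/(1-\lambda)$, and define column vectors in $R^2\times R$ by
$$x_k=(V_k,t_k),\qquad u_k=(\lambda^kn_{k-1},1),\qquad\bar g_k=(1+t_k)u_k.$$
Then $s_k=(e_k,-\tau\lambda^k)$ and $u_{k+1}^Ts_k=-\tau\lambda^k$. With $\theta_k=(1+t_k)\beta\lambda^k$ we have
$$\bar g_{k+1}-\bar g_k=-\tau\lambda^ku_{k+1}+\theta_k(e_k,0).\tag{3.5}$$

Let $S_k$ be the matrix with rows $(\lambda^{-k}e_k^T,0)$, $(\lambda^{-k}n_k^T,0)$ and $(0,0,1)$. Put $\mathbf s=(1,0,-\tau)^T$ and $\mathbf g=(-\beta,\lambda,1)^T$. Then
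$$s_k=\lambda^kS_k^T\mathbf s,\quad S_ku_k=\mathbf g,\quad S_{k+1}=QS_k,\qquad Q=\begin{pmatrix}1&-\beta/\lambda&0\\\beta/\lambda&1&0\\0&0&1\end{pmatrix}.$$
Moreover $\mathbf s^T\mathbf g=-\kappa$, $\|Q^{-1}\|\le1$ and $\|S_k^{-1}\|\le1$.

The matrix $T=(I+\mathbf g\mathbf s^T/\kappa)Q$ maps $R^3$ into $\mathbf s^\perp$. In the basis $(\tau,0,1)^T$, $(0,1,0)^T$ of that plane, it acts as
$$\begin{pmatrix}1&-(1-r)/\lambda\\\tau\beta/\lambda&r\end{pmatrix}.$$
The characteristic polynomial is $\zeta^2-(1+r)\zeta+r/\lambda^2$. It is positive at $\pm1$ and its constant term lies in $(0,1)$, so the spectral radius of $T$ is less than one. Fix a norm $\|\cdot\|_*$ on symmetric matrices in which $Y\mapsto TYT^T$ is a strict contraction.

*The matrices.* Let $\mathcal X$ be the set of sequences $\xi=(\xi_k)_{k\ge N}$ in $R^3$ with $\|S_k\xi_k\|\le\lambda^k$. It is convex, and it is compact in the product topology. For $\xi\in\mathcal X$ put $g_k=\bar g_k+\xi_k$. All estimates below are uniform in $\xi$. We have $S_kg_k=\mathbf g+O(\varepsilon)$, and therefore
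$$a_k=\lambda^k(\kappa+O(\varepsilon)),\qquad-g_{k+1}^Ts_k=\lambda^k(\tau+O(\varepsilon)).\tag{3.6}$$

Put $\alpha_k=\kappa\lambda^k$. We construct positive definite matrices $B_k$ such that
$$B_ks_k=-\alpha_kg_k,\qquad\|Y_k\|_*\le\varepsilon,\quad\text{where }Y_k=S_k\hat B_kS_k^T.\tag{3.7}$$
To start, take a sufficiently small positive semidefinite matrix $W$, independent of $\xi$, whose kernel is spanned by $s_N$. Set $B_N=W+\alpha_Ng_Ng_N^T/a_N$. Then $\hat B_N=W$, and (3.7) holds for $k=N$.

Given $B_k$, define
$$w_k=-\alpha_{k+1}g_{k+1}-\hat B_ks_{k+1},\qquad B_{k+1}=\hat B_k+\frac{w_kw_k^T}{w_k^Ts_{k+1}}.$$
Write $E=QY_kQ^T$ and $z=-\kappa S_{k+1}g_{k+1}$. Then $S_{k+1}w_k=\lambda^{k+1}(z-E\mathbf s)$. Using also $\hat B_ks_k=0$, we find
$$w_k^Ts_{k+1}=\lambda^{2k+2}(\kappa^2+O(\varepsilon))>0,\qquad w_k^Ts_k=\lambda^{2k+1}(\kappa\tau+O(\varepsilon))>0.\tag{3.8}$$
Hence $B_{k+1}$ is positive definite and $B_{k+1}s_{k+1}=-\alpha_{k+1}g_{k+1}$. Expansion to first order in $E$ gives
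$$Y_{k+1}=E+\frac{(z-E\mathbf s)(z-E\mathbf s)^T}{(z-E\mathbf s)^T\mathbf s}-\frac{zz^T}{z^T\mathbf s}=PEP^T+O(\|E\|^2),$$
where $P=I-z\mathbf s^T/z^T\mathbf s=I+\mathbf g\mathbf s^T/\kappa+O(\varepsilon)$. Thus
$$Y_{k+1}=TY_kT^T+O(\varepsilon\|Y_k\|_*).$$
For large $N$ this implies $\|Y_{k+1}\|_*\le\|Y_k\|_*$, and (3.7) follows by induction.

Put $v_k=B_{k+1}s_k=w_k(w_k^Ts_k)/(w_k^Ts_{k+1})$. Then, by (3.8),
$$B_{k+1}=\hat B_k+\frac{v_kv_k^T}{s_k^Tv_k},\qquad S_k(v_k+\tau\lambda^ku_{k+1})=O(\varepsilon\lambda^k).\tag{3.9}$$

*The gradients.* We choose $\xi$ so that $y_k-v_k$ is a multiple of $s_k$. Define
$$\pi_k=\bar g_{k+1}-\bar g_k-v_k-\theta_ks_k,\qquad\Phi(\xi)_k=\sum_{j\ge k}\pi_j.$$
By (3.5) and (3.9), $S_k\pi_k=O(\varepsilon\lambda^k)$. Since $\|Q^{-1}\|\le1$, also $S_k\Phi(\xi)_k=O(\varepsilon\lambda^k)$. So $\Phi$ maps $\mathcal X$ into itself for large $N$.

Each $\pi_j$ depends continuously on finitely many terms of $\xi$, and the series converge uniformly. Hence $\Phi$ is continuous. By the Schauder-Tychonoff theorem it has a fixed point, for which
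$$y_k=v_k+\theta_ks_k,\qquad S_k\xi_k=O(\varepsilon\lambda^k).\tag{3.10}$$

*The function.* Define
$$f_k=\sum_{j\ge k}\big(\tfrac12s_j^Tv_j-g_{j+1}^Ts_j\big).\tag{3.11}$$
By (3.9) and (3.10), the $j$th term is
$$\tfrac12\tau^2\lambda^{2j}+(1+t_{j+1})\tau\lambda^j+O(\varepsilon\lambda^{2j}).$$
As $\tau\lambda^j=t_j-t_{j+1}$, summation gives $f_k=t_k+\frac12t_k^2+O(\varepsilon\lambda^{2k})$.

Let $i\ne j$ and $l=\min\{i,j\}$. Since $S_j^{-T}(x_i-x_j)=O(\lambda^l)$, (3.10) gives $\xi_j^T(x_i-x_j)=O(\varepsilon\lambda^{2l})$. Therefore
$$f_i-f_j-g_j^T(x_i-x_j)=\tfrac12(t_i-t_j)^2+(1+t_j)\lambda^jn_{j-1}^T(V_j-V_i)+O(\varepsilon\lambda^{2l}).$$
The middle term is nonnegative, because $V_j$ lies on the side with outer normal $n_{j-1}$. Also $|t_i-t_j|\ge\tau\lambda^l$. So the left side is at least $\tau^2\lambda^{2l}/4$ for large $N$. On the other hand $g_k=(0,0,1)^T+O(\lambda^k)$, so $\|g_i-g_j\|^2=O(\lambda^{2l})$.

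Lemma 3.1 now supplies a convex function with Lipschitz gradient that interpolates these data. Add to it the squared distance to a ball containing all the $x_k$. The data, the convexity and the Lipschitz continuity of the gradient are preserved. The level sets become bounded, since a convex function has an affine minorant.

For this function, (3.11) says that $s_k^Tv_k=2D(x_k,x_{k+1})$. Together with (3.10) and (2.1), this gives $v_k=y_k^*$. By (3.7) and (3.9), the directions and matrices are those of WLQBFGS. Finally, (3.6) and (3.11) show that $(f_k-f_{k+1})/a_k$ and $-g_{k+1}^Ts_k/a_k$ both equal $r+O(\varepsilon)$. So (1.6) and (3.1) hold for large $N$, while $\|g_k\|\to1$. □

## References

1. Wei Z, Li G, Qi L. New quasi-Newton methods for unconstrained optimization problems. Applied Mathematics and Computation, 2006, 175: 1156–1188.
2. Xiao Y, Ye H. A modified BFGS method with global convergence for unconstrained optimization problems. Guangxi Sciences, 2003, 10(4): 253–257, 261.
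3. Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings 9. Providence: American Mathematical Society, 1976: 53–72.
4. Ding L, Jin Q, Yang J, Zhou B. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
5. Wei Z, Yu G, Yuan G, Lian Z. The superlinear convergence of a modified BFGS-type method for unconstrained optimization. Computational Optimization and Applications, 2004, 29: 315–332.
6. Yuan G, Wei Z. Convergence analysis of a modified BFGS method on convex minimizations. Computational Optimization and Applications, 2010, 47: 237–255.
7. Yuan Y. A modified BFGS algorithm for unconstrained optimization. IMA Journal of Numerical Analysis, 1991, 11: 325–332.
8. Al-Baali M, Khalfan H. A combined class of self-scaling and modified quasi-Newton methods. Computational Optimization and Applications, 2012, 52: 393–408.
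9. Byrd R, Nocedal J, Yuan Y. Global convergence of a class of quasi-Newton methods on convex problems. SIAM Journal on Numerical Analysis, 1987, 24: 1171–1190.
10. Dai Y. Convergence properties of the BFGS algorithm. SIAM Journal on Optimization, 2002, 13: 693–701.
11. Mascarenhas W F. The BFGS method with exact line searches fails for non-convex objective functions. Mathematical Programming, 2004, 99: 49–61.
12. Azagra D, Le Gruyer E, Mudarra C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis, 2018, 274: 3003–3032. arXiv:1706.02235.
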